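# Two Tracked Iterations Suffice for Global Mobility Recovery in Potential Mean-Field Games with a Finely Rippled Initial Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mobility of a potential mean-field game (MFG) can be learned from densities by backpropagating through the last $r$ steps of a primal-dual hybrid gradient (PDHG) solver. The existing analysis of this method, JFB-$r$, is local and requires $r$ to be large. We prove global recovery at fixed depth from one experiment, in which the target is uniform and the initial density carries a small cosine ripple. Fix $r\ge2$ and a compact, convex, finite-dimensional family of positive Lipschitz mobilities, of any contrast. Suppose that the ripple is fine enough for this family and depth, that the grid resolves it, and that enough untracked exact-proximal steps are run. Then projected JFB-$r$ training converges linearly to the true mobility from every initial guess, up to a term proportional to the data error. The rate is independent of the grid and of the dimension of the family, and nothing is assumed about the flux active set. The same holds for exact subgradients, so the noise-free least-squares loss has no spurious stationary points in the family. For $r=1$ the statement is false.

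## 1. Introduction

An inverse mean-field game asks for the costs that produced an observed population [5]. For potential games the forward problem is convex, but the equilibrium depends nonlinearly on the mobility, and the data misfit is in general nonconvex.

Liu, Chow, and Wu Fung [13] minimize this misfit by running a preconditioned PDHG solver and differentiating only its last $r$ steps. They prove that the resulting direction tends to the gradient as $r\to\infty$, provided that the tape starts at the exact equilibrium and the flux active set is locally fixed. Their experiments show more. Training succeeds from random initializations, while the active set changes and the relative gradient error remains of order one. It fails at $r=1$.

General results on truncated differentiation do not account for this behavior. They use contraction or strong convexity to compare the computed direction with a generalized gradient, and they yield descent, stationarity, or convergence of derivatives [2, 6, 7, 17, 19]. Even an exact gradient would leave open whether training finds the true mobility.

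We compare the JFB-$r$ direction with the mobility error $c-c^\star$ itself. A ripple of frequency $k$ in the initial density relaxes within a time of order $1/k$, at a rate set by the local mobility. Within this layer, the differentiated solver reduces to a family of $3\times3$ recurrences. Firm nonexpansiveness and dual extrapolation together force each recurrence to respond with the correct sign from its second step onward.

### 1.1. Contributions

All results concern the exact-proximal solver and the rippled experiment of Assumption 2.1, with a sufficiently fine and well-resolved ripple.

- We show that, for every fixed $r\ge2$, the normalized JFB-$r$ direction is close to $w_r(c,c^\star)(c-c^\star)$ when tested against Lipschitz functions. The weight $w_r$ is explicit and positive. The estimate is uniform over bounded Lipschitz classes of mobilities and over grids (Theorem 5.1).
- We prove global linear convergence of warm-started, projected JFB-$r$ training on finite-dimensional convex families, given enough untracked steps (Theorem 5.2). Inexact detachment and degenerate flux slots are allowed. Global Lipschitz stability and the absence of spurious stationary points follow (Corollary 5.3).
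- We show that depth two is optimal. For small ripple amplitudes, JFB-1 can move away from the truth even when the unknown is a single constant (Proposition 5.4).

## 2. Setup and Discretization

### 2.1. Discretized Forward Problem

We use the scheme of [13] on $\Omega=(0,1)^d$ with horizon $T$. The cells have centers $s_i$ and width $h_x=1/N_x$. The times are $t_j=jh_t$ with $h_t=T/N_t$, and $h:=\max\{h_x,h_t\}$.

Each edge $e=(i,i')$ joins neighboring cells and points in a positive coordinate direction. It carries two flux slots: $m_e^+\ge0$ belongs to cell $i$, and $m_e^-\le0$ belongs to cell $i'$. The net flux is $m^\natural=m^++m^-$. For a cell function $v$, set
$$
(\nabla v)_e=\frac{v_{i'}-v_i}{h_x},\qquad \bar v_e=\frac{v_i+v_{i'}}2,\qquad \operatorname{div}=-\nabla^\top .
$$
Then $\nabla(vw)=\bar v\nabla w+\bar w\nabla v$.

Let $c>0$ be the mobility, $c_i=c(s_i)$, and $x=(\rho^1,\dots,\rho^{N_t},m^+,m^-)$. For the uniform target $\mu_1\equiv1$, the forward problem minimizes
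$$
f_c(x)=\mathcal E_c(x)+I(x),\qquad
\mathcal E_c(x)=\sum_{j=0}^{N_t-1}\sum_i\Big(\frac{|m_i^j|^2}{2c_i\rho_i^{j+1}}+\gamma_j\,\rho_i^{j+1}\log\rho_i^{j+1}\Big),
$$
subject to
$$
\frac{\rho^{j+1}-\rho^j}{h_t}+\operatorname{div}m^{\natural,j}=0,\qquad \rho^0=\mu_0 .
$$
Here $m_i^j$ collects the slots of cell $i$, and $I(x)$ is the indicator of the sign constraints. The weights are $\gamma_j=\gamma_I$ for $j<N_t-1$ and $\gamma_{N_t-1}=\gamma_I+\gamma_T/h_t$, with $\gamma_I,\gamma_T>0$. We write the constraint as $Kx=b$. Its adjoint is
$$
-K^\top v=(\partial_tv,\nabla v,\nabla v),\qquad \partial_tv^j=\frac{v^{j+1}-v^j}{h_t},\qquad v^{N_t}:=0. \tag{2.1}
$$

The spatial pairing $(\cdot,\cdot)$ has weight $h_x^d$ and norm $\|\cdot\|_\Omega$. The space-time pairing $\langle\cdot,\cdot\rangle$ has weight $h_th_x^d$ and norm $\|\cdot\|$.

### 2.2. PDHG Solver and JFB-$r$

Fix $\tau,\sigma>0$ with $\tau\sigma<1$, and let $S=\sigma(KK^\top)^{-1}$. The solver map $z^+=T_c(z)$ on $z=(x,\phi)$ is
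$$
\phi^+=\phi+S(Kx-b),\qquad x^+=\operatorname{prox}_{\tau f_c}\big(x-\tau K^\top(2\phi^+-\phi)\big). \tag{2.2}
$$
We use three known properties.

**(P1)** [8], [13, Section 3.1]. Consider (2.2) with any proper closed convex objective $f$, and any $K$ and $S\succ0$ for which
$$
\mathcal M=\begin{pmatrix}\tau^{-1}I&K^\top\\K&S^{-1}\end{pmatrix}\succ0 .
$$
Then $\mathcal M(z-z^+)\in(\partial f(x^+)+K^\top\phi^+,\ b-Kx^+)$. The map is firmly nonexpansive in $\|\cdot\|_{\mathcal M}$, and its fixed points are the KKT points. For our $S$, the quantity $\|z\|_{\mathcal M}^2$ is comparable to $\|x\|^2+\|K^\top\phi\|^2$, with constants depending only on $\tau,\sigma$.

**(P2)** [13, Appendix A.4]. The proximal step clips each flux input to its admissible half-line and then applies $\operatorname{prox}_{\tau\mathcal E_c}$ cell by cell. For density input $\tilde\rho$ and clipped flux input $\tilde m$, the output flux is $\tilde m\,c\rho/(c\rho+\tau)$, where $\rho>0$ solves
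$$
-\frac{c|\tilde m|^2}{2(c\rho+\tau)^2}+\gamma_j(\log\rho+1)+\frac{\rho-\tilde\rho}{\tau}=0. \tag{2.3}
$$
In particular, clipping is the only nonsmooth operation.

**(P3)** [13, Appendix B]. On compact convex sets with positive densities, $\mathcal E_c$ is strongly convex with Lipschitz gradient, uniformly for $c$ between two positive constants.

JFB-$r$ differentiates $c\mapsto T_c^r(\bar z)$ with the detached state $\bar z$ held fixed. The derivative of clipping at zero may be any number in $[0,1]$, chosen separately for each slot and step. Let $\rho^{\rm out}$ be the output density and $J_r\xi$ its computed derivative in the direction $\xi$. For data $\rho^{\rm obs}$ and a binary mask $\mathcal O$, the JFB-$r$ direction is the linear functional
$$
d_r(c)[\xi]=\big\langle J_r\xi,\ \mathcal O(\rho^{\rm out}-\rho^{\rm obs})\big\rangle. \tag{2.4}
$$

Write $z_c=(x_c,\phi_c)$ for the equilibrium and $\rho_c$ for its density. By $r=\infty$ we mean that $\rho^{\rm out}=\rho_c$ and that $J_\infty$ is any element of the Clarke Jacobian of $(c_i)_i\mapsto\rho_c$. By the chain rule [4, Section 2.6], this includes every Clarke subgradient of
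$$
F(c)=\tfrac12\|\mathcal O(\rho_c-\rho^{\rm obs})\|^2 .
$$

### 2.3. The Rippled Experiment

Let $\|\xi\|_{\rm Lip}=\|\xi\|_\infty+\operatorname{Lip}(\xi)$. For arbitrary $0<c_-<c_+$ and $L<\infty$, define
$$
\mathcal L=\{c:\ c_-\le c\le c_+,\ \|c\|_{\rm Lip}\le L\}.
$$

**Assumption 2.1 (Rippled initial density).** The target is $\mu_1\equiv1$, and
$$
\mu_0=1+\varepsilon\zeta,\qquad \zeta(s)=-\sqrt{2/d}\,\sum_{\ell=1}^d\cos(ks_\ell),\qquad k\in\pi\mathbb N,\qquad 0<\varepsilon\le k^{-1/2}.
$$
The mask contains every entry with $t_j\le t_*$, for some fixed $t_*>0$. It is otherwise arbitrary.

On the grid, $-\operatorname{div}\nabla\zeta=k_h^2\zeta$ with $k_h=(2/h_x)\sin(kh_x/2)$. We set
$$
\delta:=k^{-1/4}+kh,\qquad \lambda:=\varepsilon k^{-1/2},\qquad \omega=\omega(c):=\sqrt{\gamma_Ic}.
$$
Thus $\delta$ is small when the ripple is fine and the grid resolves it. The number $\lambda$ will be the size of the signal.

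Throughout, Assumption 2.1 holds and $\delta\le\delta_0$, with $\delta_0$ sufficiently small. Unless stated otherwise, $\delta_0$ and the constants $C$ depend only on $d,T,t_*,\gamma_I,\gamma_T,\tau,\sigma,c_\pm,L$, and $r$. Constants with a subscript $h$ may also depend on the grid, $k$, and $\varepsilon$. For grid functions, $O(\cdot)$ refers to $\|\cdot\|$.

**Remark 2.2.** The bilevel method of [20] is guaranteed to approach stationary points. Policy iteration [15] recovers an obstacle from value-function data, with a convergence proof for short horizons. Convexification [10] is globally convergent for a coefficient problem in second-order MFGs, using a Carleman-weighted functional. To our knowledge, no global convergence theorem was available for least-squares recovery of the mobility from densities, even with exact gradients.

Several ideas below are borrowed. Oscillatory data localize coefficients in the Calderón problem [11], and high frequencies give globally convergent iterations there on finite-dimensional classes [1]. The elliptic formulation of first-order MFGs is due to Lions [12]; see also [14]. Tracking estimates for warm-started inner solvers appear in [3, 18].

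## 3. Initial-Layer Structure of the Equilibrium

This section describes the nonlinear upwind equilibrium and its dependence on $c$, with errors that are uniform in the grid.

### 3.1. Elliptic Form and Uniform Bounds

Write $\phi=\phi_0+u$, where $\phi_0$ is constant in space and $\partial_t\phi_0^j=\gamma_j$. At positive densities, the KKT conditions are
$$
\gamma_j\log\rho^{j+1}=\partial_tu^j+cH(\nabla u^j),\quad
m_e^{+,j}=c_i\rho_i^{j+1}\max(\nabla u_e^j,0),\quad
m_e^{-,j}=c_{i'}\rho_{i'}^{j+1}\min(\nabla u_e^j,0), \tag{3.1}
$$
together with
$$
\langle\rho-1,\partial_tv\rangle+\langle m^\natural,\nabla v\rangle+(\varepsilon\zeta,v^0)=0\qquad\text{for all }v. \tag{3.2}
$$
Here $H_i(g)$ is half the sum, over the slots of cell $i$, of $\max(g_e,0)^2$ for $+$ slots and $\min(g_e,0)^2$ for $-$ slots.

Define
$$
Gv=\big((\partial_tv^j)_{j\le N_t-2},\ (\nabla v^j)_{j\le N_t-1},\ -v^{N_t-1}\big).
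$$
Give the first two blocks weight $h_th_x^d$ and the last block weight $h_x^d$. Denote the resulting pairing by $[\cdot,\cdot]$ and the $L^q$ norms by $\|\cdot\|_q$. Summation in time and (2.1) give
$$
\max_j\|v^j\|_\Omega\le C\|Gv\|_2,\qquad \|Gv\|_2\le\|K^\top v\|. \tag{3.3}
$$

By (3.1), the field $\big((\rho^{j+1}-1)_{j\le N_t-2},\,m^\natural,\,\rho^{N_t}-1\big)$ is a function of $Gu$. Write it as $A_cGu+N_c(Gu)$, where
$$
A_c=\operatorname{diag}\big(\gamma_I^{-1},\ \bar c,\ (\gamma_T+h_t\gamma_I)^{-1}\big).
$$
Then (3.2) becomes
$$
[A_cGu+N_c(Gu),Gv]+(\varepsilon\zeta,v^0)=0 . \tag{3.4}
$$

Each entry of $N_c(g)$ involves only neighboring entries of $g$. The density entries are $C^{1,1}$ and vanish to second order at $g=0$. The flux entries are
$$
c_i(\rho_i-1)\max(g_e,0)+c_{i'}(\rho_{i'}-1)\min(g_e,0)-\tfrac{h_x}2(\nabla c)_e|g_e| .
$$
Hence $N_c(0)=0$. For $c,c'\in\mathcal L$, $\|g\|_\infty,\|g'\|_\infty\le\delta$, and $1\le q\le\infty$, we obtain
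$$
\begin{aligned}
\|N_c(g)-N_c(g')\|_q&\le C\delta\|g-g'\|_q,\\
\|N_c(g)-N_{c'}(g)\|_q&\le C\min\{\|c-c'\|_\infty,\ \delta\|c-c'\|_{\rm Lip}\}\,\|g\|_q .
\end{aligned} \tag{3.5}
$$

**Proposition 3.1 (Grid-uniform regularity).** *For every $c\in\mathcal L$ the equilibrium is unique, and its potential $u_c$ satisfies $\|Gu_c\|_\infty\le\delta$. In particular, all entries of $\rho_c-1$ and $m_c$ are at most $C\delta$ in modulus.*

The proof, given in Appendix A, uses discrete $L^p$ estimates and one difference quotient. It requires $N_c$ only to be Lipschitz, so the upwind kinks cause no difficulty.

### 3.2. Layer Fields

Fix $\beta=\frac12\min\{\omega(c_-),1\}$. A *profile* is a smooth function $P(c,y)$ on $[c_-,c_+]\times[0,\infty)$ that is $O(e^{-\beta y})$ together with each of its derivatives. Primes on profiles denote $\partial_y$.

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,T/4]$ and vanishes beyond $T/2$. For $c\in\mathcal L$ and $\|\xi\|_{\rm Lip}\le1$, put
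$$
P^\xi(s,t)=\xi(s)\,P(c(s),kt)\,\chi(t).
$$
From profiles $R,M,X$ we build a pair of density and net flux, and a potential:
$$
\mathcal X^\xi[R,M]=\Big(\varepsilon R^\xi\zeta,\ -\frac\varepsilon k\,\overline{M^\xi}\,\nabla\zeta\Big),\qquad
\Phi^\xi[X]=\frac\varepsilon kX^\xi\zeta .
$$
Densities are sampled at $t_1,\dots,t_{N_t}$. Fluxes and potentials are sampled at $t_0,\dots,t_{N_t-1}$.

**Lemma 3.2 (Consistency of layer fields).**

1. *$\mathcal X^\xi[R,M]=O(\lambda)$, and $(\partial_t,\nabla)\Phi^\xi[X]=\mathcal X^\xi[X',-X]+O(\lambda\delta)$.*
2. *If $R'+M=0$ and $(\varrho,\mathfrak m)=\mathcal X^\xi[R,M]$, then for all $v$,*
$$
\big|\langle\varrho,\partial_tv\rangle+\langle\mathfrak m,\nabla v\rangle+(\varepsilon\xi R(c,0)\zeta,v^0)\big|\le C\lambda\delta\|Gv\|_2 .
$$

*Proof.* We have $\|e^{-\beta kt}\|\le Ck^{-1/2}$, $|\nabla\zeta|\le Ck$, and $|\nabla P^\xi|\le Ce^{-\beta kt}$. Part 1 follows from the product rule and Taylor's formula in $y$.

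For part 2, summation by parts turns the expression into $-\langle\mathfrak r,v\rangle$, where
$$
\mathfrak r^j=\frac{\varrho^{j+1}-\varrho^j}{h_t}+\operatorname{div}\mathfrak m^j,\qquad \varrho^0:=\varepsilon\xi R(c,0)\zeta .
$$
Since $-\operatorname{div}\nabla\zeta=k_h^2\zeta$ and $M=-R'$,
$$
\mathfrak r^j=\varepsilon k\,f^j\zeta+\varepsilon f_0^j,\qquad
f^j=\xi\chi(t_j)\Big(\frac{R(c,kt_{j+1})-R(c,kt_j)}{kh_t}-\frac{k_h^2}{k^2}R'(c,kt_j)\Big).
$$
The term $f_0$ collects differences of $\chi$ and of $M^\xi$, so $|f_0|\le Ce^{-\beta kt}$. Taylor's formula gives $|f|+|\nabla f|\le Ckh\,e^{-\beta kt}$.

By (3.3), $|\langle\varepsilon f_0,v\rangle|\le C\varepsilon k^{-1}\|Gv\|_2$. For the oscillatory term, use $(f\zeta,v)=k_h^{-2}(\nabla(fv),\nabla\zeta)$ and Cauchy–Schwarz in time. This gives
$$
|\langle\varepsilon kf\zeta,v\rangle|\le C\varepsilon\,kh\,k^{-1/2}\|Gv\|_2 .
$$
The two bounds sum to at most $C\lambda(k^{-1/2}+kh)\|Gv\|_2$. ∎

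Define
$$
U(c,y)=-\frac{\gamma_I}{\omega}e^{-\omega y},\qquad \hat u_c=\Phi^1[U],\qquad \hat\rho_c=1+\varepsilon\chi e^{-\omega(c)kt}\zeta .
$$

**Proposition 3.3 (Local relaxation of the ripple).** *For $c,c'\in\mathcal L$,*
$$
\|G(u_c-\hat u_c)\|_2\le C\lambda\delta,\qquad
(\rho_c-1,m_c^\natural)=\mathcal X^1[e^{-\omega y},\omega e^{-\omega y}]+O(\lambda\delta), \tag{3.6}
$$
$$
\|(\rho_c-\hat\rho_c)-(\rho_{c'}-\hat\rho_{c'})\|\le C\lambda\delta\|c-c'\|_{\rm Lip}. \tag{3.7}
$$
*Moreover, $\|z_c-z_{c'}\|_{\mathcal M}\le C_h\|c-c'\|_{\rm Lip}$.*

*Proof.* Put $\ell_c(v)=[A_cG\hat u_c,Gv]+(\varepsilon\zeta,v^0)$. By Lemma 3.2(1),
$$
A_cG\hat u_c=\mathcal X^1[R,M]+O(\lambda\delta),\qquad R=e^{-\omega y},\quad M=\omega e^{-\omega y},
$$
with zero terminal block. Since $R'+M=0$ and $R(c,0)=1$, part 2 gives $|\ell_c(v)|\le C\lambda\delta\|Gv\|_2$.

The derivative of $A_cG\hat u_c$ in a direction $\xi$ with $\|\xi\|_{\rm Lip}\le1$ is
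$$
A_cG\Phi^\xi[\partial_cU]+(0,\bar\xi\,\nabla\hat u_c,0)=\mathcal X^\xi[\partial_cR,\partial_cM]+O(\lambda\delta). \tag{3.8}
$$
Part 2 applies again, now with $\partial_cR(c,0)=0$. Integrating along the segment from $c'$ to $c$ gives
$$
|(\ell_c-\ell_{c'})(v)|\le C\lambda\delta\|c-c'\|_{\rm Lip}\|Gv\|_2 .
$$

By (3.4), the error $e_c=u_c-\hat u_c$ solves
$$
[A_cGe_c,Gv]=-[N_c(Gu_c),Gv]-\ell_c(v).
$$
Take $v=e_c$ and use Proposition 3.1 and (3.5). This gives $\|Ge_c\|_2\le C\delta(\lambda+\|Ge_c\|_2)$, which proves (3.6).

For $e=e_c-e_{c'}$ we have
$$
[A_cGe,Gv]=-[(A_c-A_{c'})Ge_{c'},Gv]-[N_c(Gu_c)-N_{c'}(Gu_{c'}),Gv]-(\ell_c-\ell_{c'})(v).
$$
Also $\|Gu_{c'}\|_2\le C\lambda$ and $\|G(u_c-u_{c'})\|_2\le C\lambda\|c-c'\|_{\rm Lip}+\|Ge\|_2$. Taking $v=e$ and absorbing $C\delta\|Ge\|_2$ yields
$$
\|Ge\|_2+\|N_c(Gu_c)-N_{c'}(Gu_{c'})\|_2\le C\lambda\delta\|c-c'\|_{\rm Lip}.
$$
Together with the density block of (3.8), this proves (3.7). The last claim follows because (3.1) makes $z_c$ a Lipschitz function of $(c,Gu_c)$. ∎

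## 4. Sign of the Truncated Sensitivity

We next follow a mobility perturbation through the tape. No limit in $r$ is taken.

### 4.1. The Profile Recurrence

Let $a_1=(1+\tau\gamma_I)^{-1}$ and $a_2=c/(c+\tau)$. Starting from $R_0=M_0=X_0=0$, define
$$
\begin{aligned}
-Y_n''+2Y_n&=\sigma(R_n'+M_n),\qquad Y_n'(c,0)=0,\qquad X_{n+1}=X_n+Y_n,\\
R_{n+1}&=a_1\big(R_n+\tau(X_n+2Y_n)'\big),\\
M_{n+1}&=a_2\big(M_n-\tau(X_n+2Y_n)\big)+\frac{\tau\omega}{c(c+\tau)}e^{-\omega y}.
\end{aligned} \tag{4.1}
$$
Here $Y_n$ is the decaying solution, given by the kernel $(e^{-\sqrt2|y-\tilde y|}+e^{-\sqrt2(y+\tilde y)})/(2\sqrt2)$. Since $\beta<\min\{\omega(c_-),\sqrt2\}$, all these functions are profiles. By induction, $R_n(c,0)=X_n'(c,0)=0$. We also set
$$
R_\infty=\partial_ce^{-\omega y},\qquad \alpha=\frac{\beta}{\beta+\omega(c_+)} .
$$

**Proposition 4.1 (Layer form of the tape).** *Let $1\le r\le\infty$. There is $b_h>0$ such that, for $c\in\mathcal L$, $\|\xi\|_{\rm Lip}\le1$, and $\|\bar z-z_c\|_{\mathcal M}\le b_h$,*
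$$
J_r\xi=\varepsilon R_r^\xi\,\zeta+O(\lambda\delta^\alpha).
$$
*This holds for every choice of the clipping derivatives at zero.*

Where the equilibrium flux is not tiny, exactly one of the two slots on an edge transmits derivatives, and (4.1) does not depend on which one. On the remaining edges, the predicted flux sensitivity is itself small, because it shares the factor $\nabla\zeta$ with the equilibrium flux. Nonexpansiveness then prevents the errors from being amplified. Appendix B contains the proof.

### 4.2. Positivity from Depth Two Onward

The eigenvalues of a linearized PDHG step can be complex, so truncated sensitivities may oscillate with $r$. The next lemma shows that in (4.1) they never cross zero. The factor $2z-1$ comes from dual extrapolation, and the condition on the roots comes from firm nonexpansiveness.

**Lemma 4.2 (Positive step response).** *Let $q$ be a real monic cubic whose roots satisfy $|z|^2\le\operatorname{Re}z$. Define $S_r$ by the expansion at infinity*
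$$
\frac{z(2z-1)}{(z-1)q(z)}=\sum_{r\ge0}S_rz^{-r}.
$$
*Then $S_0=S_1=0$, and $S_r>0$ for every $r\ge2$.*

*Proof.* Let the roots be $z_1,z_2,z_3$, with $z_3$ real. Then $z_3\in[0,1]$, and $z/(z-z_3)=\sum_{n\ge0}z_3^nz^{-n}$ has nonnegative coefficients with leading coefficient $1$. It therefore suffices to show that $p_n>0$ for all $n\ge1$, where
$$
\sum_{n\ge1}p_nz^{-n-1}=\frac{2z-1}{(z-1)(z-z_1)(z-z_2)}=\frac{2+\sum_{n\ge1}z^{-n}}{(z-z_1)(z-z_2)} .
$$
If $z_1,z_2$ are real, they lie in $[0,1]$ and the claim is immediate.

Otherwise $z_2=\bar z_1$. Put $\pi_0=|z_1|^2>0$ and $\kappa=|1-z_1|^2>0$. The root condition says that $\pi_0\le1-\kappa$. Comparing coefficients gives $p_0=0$, $p_1=2$, and
$$
p_{n+1}-(1+\pi_0-\kappa)p_n+\pi_0p_{n-1}=1\qquad(n\ge1).
$$
Let $f_n=1-\kappa p_n$ and $\Delta_n=f_n-f_{n-1}$. Then
$$
f_{n+1}=(1-\kappa)f_n+\pi_0\Delta_n,\qquad \Delta_{n+1}=-\kappa f_n+\pi_0\Delta_n .
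$$
For $V_n=\kappa f_n^2+(1-\kappa)\Delta_n^2$, the cross terms cancel:
$$
V_{n+1}=\kappa(1-\kappa)f_n^2+\pi_0^2\Delta_n^2\le(1-\kappa)V_n .
$$
Since $f_1=1-2\kappa$ and $\Delta_1=-2\kappa$, we have $V_1=\kappa$. Hence $f_n^2\le(1-\kappa)^{n-1}<1$ for $n\ge2$, and so $p_n=(1-f_n)/\kappa>0$. ∎

**Proposition 4.3 (Positive weight).** *For each $2\le r\le\infty$ there is a continuous, strictly positive function $w_r$ on $[c_-,c_+]^2$ such that, with $\omega^\star=\omega(c^\star)$,*
$$
\int_0^\infty R_r(c,y)\big(e^{-\omega y}-e^{-\omega^\star y}\big)\,dy=w_r(c,c^\star)\,(c-c^\star). \tag{4.2}
$$

*Proof.* For $r=\infty$, direct integration gives
$$
w_\infty=\frac{\gamma_I(3\omega+\omega^\star)}{8c\,\omega(\omega+\omega^\star)^3}.
$$

For finite $r$, let $\widehat R_n(\nu)=\int_0^\infty R_n\sin(\nu y)\,dy$, and let $\widehat M_n,\widehat X_n$ be the corresponding cosine transforms. Put
$$
\mathbf x_n=(\widehat R_n,\widehat M_n),\qquad Z_n=\sqrt{\nu^2+2}\,\widehat X_n,\qquad \mathbf e=(e_1,e_2)=\frac{(\nu,1)}{\sqrt{\nu^2+2}} .
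$$
All boundary terms at $y=0$ vanish, so (4.1) becomes
$$
\begin{aligned}
Z_{n+1}&=Z_n+\sigma\,\mathbf e\cdot\mathbf x_n,\\
\mathbf x_{n+1}&=\operatorname{diag}(a_1,a_2)\big(\mathbf x_n-\tau\mathbf e\,(2Z_{n+1}-Z_n)\big)+(0,g),
\end{aligned}
\qquad g=\frac{\tau\gamma_I}{(c+\tau)(\nu^2+\gamma_Ic)} .
$$
The linear part is a PDHG step for a convex quadratic on $\mathbb R^2$, with $K=\mathbf e^\top$ and $S=\sigma$. Since $\tau\sigma|\mathbf e|^2<1$, it is firmly nonexpansive by (P1). Its eigenvalues therefore satisfy $|z|^2\le\operatorname{Re}z$.

Multiply the recurrence by $z^{-n}$ and sum over $n\ge0$. The generating functions solve
$$
\begin{pmatrix}z-a_1&0&\tau a_1e_1(2z-1)\\0&z-a_2&\tau a_2e_2(2z-1)\\-\sigma e_1&-\sigma e_2&z-1\end{pmatrix}
\sum_{n\ge0}z^{-n}\begin{pmatrix}\widehat R_n\\\widehat M_n\\Z_n\end{pmatrix}
=\frac{z}{z-1}\begin{pmatrix}0\\g\\0\end{pmatrix}.
$$
The determinant is the characteristic polynomial of the step,
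$$
q(z)=(z-1)(z-a_1)(z-a_2)+\tau\sigma(2z-1)\big(a_1e_1^2(z-a_2)+a_2e_2^2(z-a_1)\big).
$$
Cramer's rule gives $\widehat R_r=-\tau\sigma a_1e_1e_2\,g\,S_r$, with $S_r=S_r(c,\nu)>0$ by Lemma 4.2.

The sine transform of $e^{-\omega y}-e^{-\omega^\star y}$ is
$$
-\frac{\gamma_I(c-c^\star)\,\nu}{(\nu^2+\gamma_Ic)(\nu^2+\gamma_Ic^\star)} .
$$
Parseval's identity now gives (4.2) with
$$
w_r(c,c^\star)=\frac{2\tau^2\sigma\gamma_I^2}{\pi(1+\tau\gamma_I)(c+\tau)}\int_0^\infty\frac{S_r(c,\nu)\,\nu^2\,d\nu}{(\nu^2+2)(\nu^2+\gamma_Ic)^2(\nu^2+\gamma_Ic^\star)} .
$$
Since $S_r$ is a polynomial in the coefficients of $q$, it is bounded and continuous. Thus $w_r$ is continuous and positive. ∎

## 5. Global Recovery

### 5.1. The JFB-$r$ Direction

**Theorem 5.1 (JFB-$r$ returns a weighted mobility error).** *Let $2\le r\le\infty$, and suppose that Assumption 2.1 holds with $\delta\le\delta_0$. Let $c,c^\star\in\mathcal L$ and $\|\bar z-z_c\|_{\mathcal M}\le b_h$. Then for every Lipschitz $\xi$,*
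$$
\Big|\lambda^{-2}d_r(c)[\xi]-\int_\Omega w_r(c,c^\star)(c-c^\star)\,\xi\,ds\Big|
\le C\|\xi\|_{\rm Lip}\Big(\delta^\alpha\|c-c^\star\|_{\rm Lip}+\frac{\|\rho^{\rm out}-\rho_c\|+\mathfrak n}{\lambda}\Big),
$$
*where $\mathfrak n=\|\mathcal O(\rho^{\rm obs}-\rho_{c^\star})\|$ is the data error.*

*Proof.* Normalize $\|\xi\|_{\rm Lip}=1$ and write $\Delta=\|c-c^\star\|_{\rm Lip}$. Proposition 4.1 gives $\|J_r\xi\|\le C\lambda$. Replacing $\rho^{\rm out}-\rho^{\rm obs}$ in (2.4) by $\rho_c-\rho_{c^\star}$ therefore costs at most $C\lambda(\|\rho^{\rm out}-\rho_c\|+\mathfrak n)$.

Since $\|\hat\rho_c-\hat\rho_{c^\star}\|\le C\lambda\Delta$, Proposition 4.1 and (3.7) give
$$
\langle J_r\xi,\mathcal O(\rho_c-\rho_{c^\star})\rangle=\varepsilon^2\langle\mathcal O\chi^2f,\zeta^2\rangle+O(\lambda^2\delta^\alpha\Delta),
$$
where $f=\xi R_r(c,kt)(e^{-\omega kt}-e^{-\omega^\star kt})$. As a function on $\Omega\times[0,\infty)$, $f$ satisfies
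$$
|f|+|\nabla_sf|+k^{-1}|\partial_tf|\le C\Delta e^{-\beta kt}.
$$

We make three replacements.

- Removing $\mathcal O\chi^2$, which equals $1$ for $t\le\min\{t_*,T/4\}$, costs $\lambda^2\Delta$ times a factor exponentially small in $k$.
- The function $\zeta^2-1$ is a fixed combination of grid eigenfunctions with eigenvalues comparable to $k^2$. By summation by parts, replacing $\zeta^2$ by $1$ costs at most $C\lambda^2\Delta/k$.
- Replacing the sums by integrals over $\Omega\times[0,\infty)$ costs at most $C\lambda^2\Delta\,kh$, plus an exponentially small tail.

The substitution $y=kt$ and (4.2) finish the proof. ∎

The mobilities $c$ and $c^\star$ need not be close. To leading order, JFB-$r$ differentiates the supervised loss
$$
\int_\Omega\int_{c^\star(s)}^{c(s)}w_r(a,c^\star(s))\,(a-c^\star(s))\,da\,ds .
$$
Changing the depth changes the weight, possibly by a large factor, but leaves the minimizer fixed. A gradient error of order one is therefore compatible with exact recovery.

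### 5.2. Convergence of Training

Let $V$ be a finite-dimensional space of Lipschitz functions, with the $L^2(\Omega)$ norm. Let $\Theta\subset V$ be compact and convex, with diameter $D>0$. Set $c_\theta=\psi\circ\theta$, where $\psi$ is $C^2$ with $\psi,\psi'>0$ on a compact interval containing the values of every $\theta\in\Theta$. Examples are splines with box constraints and the softplus network of [13] with frozen hidden layers. Choose $c_\pm$ and $L$ so that every $c_\theta$ lies in $\mathcal L$.

Outer step $j$ runs $N_{\rm itr}\ge r$ iterations of $T_{c_{\theta_j}}$ from the cached state $z_j$, tracks the last $r$, and caches the output as $z_{j+1}$. It then sets
$$
\theta_{j+1}=\operatorname{Proj}_\Theta(\theta_j-\eta g_j),\qquad
\int_\Omega g_jv\,ds=\lambda^{-2}d_r(c_{\theta_j})[\psi'(\theta_j)v]\quad\text{for all }v\in V, \tag{5.1}
$$
with $g_j\in V$. This is the training loop of [13] with exact proximal steps and projected gradient updates. For $r=\infty$, the exact equilibrium replaces the inner loop.

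Let $0<w_-\le w_+$ bound $w_r(\psi(a),\psi(a^\star))\psi'(a)\psi'(\tilde a)$ for $a,a^\star,\tilde a$ in the interval above. These two numbers do not depend on $V$, $k$, $\varepsilon$, or the grid.

**Theorem 5.2 (Global linear convergence).** *Fix $2\le r\le\infty$. There are $\delta_0,C>0$, depending also on $(V,\Theta,\psi)$, with the following property. Suppose that Assumption 2.1 holds with $k^{-1/4}+kh\le\delta_0$. Let $0<\eta\le1/w_+$, and let $z_0$ be any initial solver state. If $N_{\rm itr}$ is sufficiently large, then for all $\theta_0,\theta^\star\in\Theta$, all data, and all $j\ge0$,*
$$
\|\theta_j-\theta^\star\|_{L^2}\le\Big(1-\frac{\eta w_-}2\Big)^jD+\frac C\lambda\,\big\|\mathcal O(\rho^{\rm obs}-\rho_{c_{\theta^\star}})\big\|.
$$
*The threshold for $N_{\rm itr}$ may depend on the grid, $k$, $\varepsilon$, $\eta$, and $z_0$. It does not depend on $j$, $\theta_0$, $\theta^\star$, or the data.*

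*Proof.* Let $E_j=\|\theta_j-\theta^\star\|_{L^2}$ and $Z_j=\|z_j-z_{c_{\theta_j}}\|_{\mathcal M}$, and let $\mathfrak n$ be the data error. For $r=\infty$, omit all terms involving $Z_j$. Equivalence of norms on $V$ gives
$$
\|c_\theta-c_{\theta'}\|_{\rm Lip}\le C\|\theta-\theta'\|_{L^2},\qquad \|\psi'(\theta)v\|_{\rm Lip}\le C\|v\|_{L^2}.
$$
By Proposition 3.3, $\theta\mapsto z_{c_\theta}$ has a Lipschitz constant $L_h$.

Let $Z_*=\max_{\theta\in\Theta}\|z_0-z_{c_\theta}\|_{\mathcal M}$ and $B=Z_*+2L_hD$. By Lemma C.1, each solver step reduces any distance to equilibrium that is at most $B$ by a factor $q_h<1$. Put $\vartheta=q_h^{N_{\rm itr}}$, and require $\vartheta\le\frac14$ and $q_h^{N_{\rm itr}-r}B\le b_h$. If $Z_j\le B$, then
$$
Z_{j+1}\le\vartheta Z_j+L_h\min\{D,\ E_j+E_{j+1}\}\le B. \tag{5.2}
$$
Hence Theorem 5.1 applies at every detach point.

It shows that $g_j$ differs from the $L^2$ projection onto $V$ of $\tilde w_j(\theta_j-\theta^\star)$ by at most
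$$
C\big(\delta^\alpha E_j+\lambda^{-1}(\vartheta Z_j+\mathfrak n)\big).
$$
Here $\tilde w_j$ is a function with values in $[w_-,w_+]$, by the mean value theorem. Both projections are nonexpansive, and $0\le1-\eta\tilde w_j\le1-\eta w_-$. Choosing $\delta_0$ with $C\delta_0^\alpha\le w_-/4$ gives
$$
E_{j+1}\le(1-\tfrac34\eta w_-)E_j+C\eta\lambda^{-1}(\vartheta Z_j+\mathfrak n). \tag{5.3}
$$

Set
$$
B_j=\Big(1-\frac{\eta w_-}2\Big)^jD+\frac{2C\mathfrak n}{w_-\lambda},\qquad \Gamma=\max\{Z_*/D,\ 6L_h\}.
$$
Increase $N_{\rm itr}$ until $C\lambda^{-1}\vartheta\Gamma\le w_-/4$. We claim that $E_j\le B_j$ and $Z_j\le\Gamma B_j$ for all $j$. This holds at $j=0$. If it holds at $j$, then (5.3) gives
$$
E_{j+1}\le(1-\tfrac12\eta w_-)B_j+C\eta\lambda^{-1}\mathfrak n=B_{j+1}.
$$
Since $B_j\le2B_{j+1}$, (5.2) gives $Z_{j+1}\le(\Gamma/2+3L_h)B_{j+1}\le\Gamma B_{j+1}$. ∎

**Corollary 5.3 (Stability and stationary points).** *Under the hypotheses of Theorem 5.2 with $r=\infty$,*
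$$
\|\theta-\theta'\|_{L^2}\le C\lambda^{-1}\|\mathcal O(\rho_{c_\theta}-\rho_{c_{\theta'}})\|\qquad\text{for all }\theta,\theta'\in\Theta .
$$
*For exact data generated by $\theta^\star\in\Theta$, the only Clarke stationary point of $\theta\mapsto F(c_\theta)$ on $\Theta$ is $\theta^\star$.*

*Proof.* A stationary point is a fixed point of (5.1) for a suitable subgradient. Apply Theorem 5.2 to the constant sequence and let $j\to\infty$. This proves the second claim. For the first, take $\rho^{\rm obs}=\rho_{c_\theta}$, so that $\theta$ is stationary, and take $\theta^\star=\theta'$. ∎

One choice of $(k,\varepsilon)$ thus serves every $\theta^\star\in\Theta$ and every sufficiently fine grid.

An approximate statement holds on the whole infinite-dimensional class $\mathcal L$. Suppose that the data and the detachment are exact, and that $d_r(c)[c'-c]\ge0$ for all $c'\in\mathcal L$. Theorem 5.1 with $\xi=c-c^\star$ then gives $\|c-c^\star\|_{L^2}^2\le C\delta^\alpha$.

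### 5.3. Failure at Depth One

Since $R_1=0$, the leading term in Theorem 5.1 vanishes at depth one. What remains can have the wrong sign.

**Proposition 5.4 (JFB-1 can move away from the truth).** *Fix $k$ and a grid with $\delta\le\delta_0$. Take constant mobilities in $[c_-,c_+]$, full exact observations generated by $c^\star$, and exact detachment. Let $c_-\le c_0<\min\{\tau,c^\star\}$. Then, for all sufficiently small $\varepsilon>0$,*
$$
d_1(c)[1]>0\qquad\text{for every }c\in[c_-,c_0].
$$
*Consequently, projected JFB-1 started at $c_0$ stays in $[c_-,c_0]$ for any positive step sizes.*

The proof is in Appendix D.

## 6. Conclusion

For a finely rippled initial density and a uniform target, JFB-$r$ recovers the mobility globally on finite-dimensional convex families at each fixed depth $r\ge2$, while depth one can fail. The reason is a sign property of the tracked PDHG steps, which holds whether or not their output is close to the gradient.

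The theorem concerns a designed experiment. The initial densities in the first three experiments of [13] have the form in Assumption 2.1 with $k=4\pi$. Their targets are not uniform, however, and we do not claim that this frequency meets our threshold. That threshold depends on the family and on $r$, and the number of untracked steps may depend on the grid. Large-amplitude data, trainable hidden layers, inexact proximal solves, and a threshold uniform in $r$ are not covered.

## Appendix A. Proof of Proposition 3.1

Reflect $c$ and $\zeta$ evenly in each spatial variable, and work on the resulting periodic grid. Put $n=d+1$ and $p=8n$. Let $\nabla_*$ be the space-time difference gradient, that is, $G$ without its terminal block.

We use two classical tools.

*Discrete Marcinkiewicz theorem* (see [16, Chapter IV] and [9, Section 2.5]). Suppose that a symbol $\mathsf m$ is smooth on the frequency box of a periodic grid and satisfies $|\nu^{\mathbf a}\partial^{\mathbf a}\mathsf m(\nu)|\le B$ for all $\mathbf a\in\{0,1\}^n$. Then it defines an operator on $L^p$ of norm at most $C(n,p)B$, whatever the mesh sizes.

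*Morrey's inequality.* Applied to the multilinear interpolant, it gives, for $q\in\{2,p\}$ and small $\ell\ge h$,
$$
\|w\|_\infty\le C\big(\ell^{-n/q}\|w\|_q+\ell^{1-n/p}\|\nabla_*w\|_p\big). \tag{A.1}
$$

**Step 1: a linear estimate.** We claim that, for $q\in\{2,p\}$,
$$
[A_cGw,Gv]=[\mathsf F,Gv]\ \text{ for all }v\quad\Longrightarrow\quad\|Gw\|_q\le C\|\mathsf F\|_q . \tag{A.2}
$$
For $q=2$, take $v=w$.

For $q=p$, move the terminal block to the right-hand side and substitute
$$
v^{N_t-1}=\frac1T\sum_jh_tv^j+\sum_{j\le N_t-2}h_t\frac{j+1}{N_t}\,\partial_tv^j .
$$
After even reflection in time, we obtain on a periodic space-time grid
$$
\langle A\nabla_*w,\nabla_*v\rangle=\langle\mathsf F',\nabla_*v\rangle+\langle f',v\rangle,\qquad \|\mathsf F'\|_p+\|f'\|_p\le CE,
$$
where $A=\operatorname{diag}(\gamma_I^{-1},\bar c)$ and $E=\|\mathsf F\|_p+\|w\|_\infty$.

Let $A^0=\operatorname{diag}(\gamma_I^{-1},c^0)$, with a constant $c^0\in[c_-,c_+]$. The difference symbols $\mathsf d_a=(e^{\mathrm i\nu_ah_a}-1)/h_a$ satisfy $|\mathsf d_a|\ge\frac2\pi|\nu_a|$ and $|\partial_{\nu_a}\mathsf d_a|=1$. The multiplier theorem therefore applies to $\mathsf d_a\bar{\mathsf d}_{a'}/Q$ and $\mathsf d_a/Q$, where $Q=1+\sum_aA^0_a|\mathsf d_a|^2$. It follows that
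$$
(I+\nabla_*^\top A^0\nabla_*)\tilde w=\nabla_*^\top\mathsf F''+f''\quad\Longrightarrow\quad\|\nabla_*\tilde w\|_p\le C_0(\|\mathsf F''\|_p+\|f''\|_p). \tag{A.3}
$$

Take a smooth spatial partition of unity, depending only on $L$ and $C_0$, such that $c$ is within $1/(2C_0)$ of a constant $c^0$ near the support of each member $\varphi$. The product rule gives
$$
\langle A\nabla_*(\varphi w),\nabla_*v\rangle=\langle A\nabla_*w,\nabla_*(\varphi v)\rangle+2\langle\bar w\,\bar c\,\nabla\varphi,\nabla v\rangle+\langle w\operatorname{div}(\bar c\nabla\varphi),v\rangle .
$$
The function $\operatorname{div}(\bar c\nabla\varphi)$ is bounded because $c$ is Lipschitz. Thus $\tilde w=\varphi w$ satisfies the equation in (A.3) with
$$
\|\mathsf F''\|_p+\|f''\|_p\le CE+\frac1{2C_0}\|\nabla_*\tilde w\|_p .
$$
Absorbing the last term and summing over $\varphi$ gives $\|\nabla_*w\|_p\le CE$.

Finally, $\|w\|_2\le C\|\mathsf F\|_p$ by (3.3) and the case $q=2$. Apply (A.1) with $q=2$ and a small fixed $\ell$ to absorb $\|w\|_\infty$. This bounds $\|\nabla_*w\|_p+\|w\|_\infty$ by $C\|\mathsf F\|_p$ and proves (A.2).

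**Step 2: a truncated equation.** Let $\Pi$ clip each entry to $[-\delta,\delta]$. Since $-(\zeta,v^0)=[(\zeta,0,\zeta),Gv]$, the truncated form of (3.4) is
$$
[A_cGu+N_c(\Pi Gu),Gv]=[\varepsilon(\zeta,0,\zeta),Gv]. \tag{A.4}
$$
By (3.5) and (A.2) with $q=2$, the contraction principle gives a unique solution for small $\delta$. The case $q=p$ then gives $\|Gu\|_p\le C\varepsilon$.

Let $u',c',\zeta'$ be the translates of $u,c,\zeta$ by one spatial cell. They also satisfy (A.4). Subtracting the two equations and using (3.5) and (A.2) gives
$$
\|G(u-u')\|_p\le C\big(\varepsilon kh_x+h_x\|Gu\|_p+\delta\|G(u-u')\|_p\big).
$$
Hence all spatial difference quotients of $Gu$ have $L^p$ norm at most $C\varepsilon k$. By (3.5), so do those of
$$
(\varrho,\mathfrak m,\varrho_T):=A_cGu+N_c(\Pi Gu).
$$

**Step 3: removing the truncation.** At interior times, $\partial_t\nabla u=\nabla\partial_tu$. Also, (A.4) equates the time difference quotient of $\varrho$ with $-\operatorname{div}\mathfrak m$. Thus $\nabla u$, $\varrho$, and $u^{N_t-1}$ (extended constantly in time) have $L^p$ norm at most $C\varepsilon$, and their space-time gradients have $L^p$ norm at most $C\varepsilon k$.

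By (A.1) with $q=p$ and $\ell=1/k$, their suprema are at most
$$
C\varepsilon k^{1/8}\le Ck^{-3/8}\le C\delta^{3/2}.
$$
Moreover, $|\partial_tu^j|\le\gamma_I\|\varrho\|_\infty+C\delta^2$ for $j\le N_t-2$. Therefore $\|Gu\|_\infty\le\delta$ for small $\delta$, and $\Pi$ is inactive.

Equation (A.4) is invariant under the spatial reflections, so $u$ is even by uniqueness. Its gradient vanishes on edges crossing $\partial\Omega$, and its restriction solves (3.1)–(3.2). This gives a KKT point with positive density. The primal minimizer is unique by convexity and (P3), and the density rows of the KKT system then determine $\phi$ through (2.1). ∎

## Appendix B. Proof of Proposition 4.1

For $r=\infty$, apply (3.7) on a slightly larger class than $\mathcal L$, which covers all grid values near those of $c$. It gives the estimate at nearby points of differentiability. The estimate passes to limits and convex combinations, and hence to the Clarke Jacobian. From now on, $r<\infty$.

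**Step 1: the recorded derivatives.** Call a space-time edge *regular* if $|\nabla u_c|>\lambda\delta$, and *exceptional* otherwise. At equilibrium, the two proximal inputs on an edge are $m^\pm+\tau\nabla u_c$. On a regular edge both have the sign of $\nabla u_c$ and modulus greater than $\tau\lambda\delta$. One slot is therefore *open*, with clipping derivative $1$, and the other has derivative $0$.

By (P1), all tracked iterates stay within $b_h$ of $z_c$. Choose $b_h$, uniformly in $c$, so that these signs persist and every tracked primal entry is within $\lambda\delta$ of its equilibrium value.

The tangents start from zero and satisfy
$$
\dot\phi_{n+1}=\dot\phi_n+SK\dot x_n,\qquad
\dot x_{n+1}=D_n\big(\dot x_n-\tau K^\top(2\dot\phi_{n+1}-\dot\phi_n)\big)+P_n . \tag{B.1}
$$
By (P2),
$$
D_n=(I+\tau Q_n)^{-1}\Lambda_n,\qquad P_n=-\tau(I+\tau Q_n)^{-1}\,\partial_c\nabla\mathcal E_c\,\xi .
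$$
Here $Q_n=\nabla^2\mathcal E_c$, derivatives of $\mathcal E_c$ are evaluated at the output of the step, and $\Lambda_n$ is diagonal. Its entries are $1$ on densities and the clipping derivatives on flux slots.

A slot whose clipping derivative is below $1$ has zero output flux, so it is decoupled in $Q_n$. Hence $D_n$ is symmetric with $0\preceq D_n\preceq I$. Such a matrix is the proximal map of a convex quadratic restricted to a subspace. By (P1), the linear part of (B.1) is nonexpansive in $\|\cdot\|_{\mathcal M}$.

In a cell,
$$
\partial_c\nabla\mathcal E_c=\Big(\frac{|m|^2}{2c^2\rho^2},\ -\frac{m}{c^2\rho}\Big).
$$
By Proposition 3.1, $Q_n$ is within $C\delta$ of $\operatorname{diag}(\gamma_j/\rho,\,c^{-1}I)$. Since $\|m_c\|\le C\lambda$, we obtain
$$
|D_n-\operatorname{diag}(a_1,a_2I)\Lambda_n|\le C\delta\ \text{ in nonterminal cells},\qquad
P_n=\Big(0,\frac{\tau\xi\,m_c}{c(c+\tau)}\Big)+O(\lambda\delta). \tag{B.2}
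$$

**Step 2: exceptional edges.** Let $\mathbf 1_{\rm ex}$ be their indicator. By (3.6) and Lemma 3.2(1),
$$
\big\|\mathbf 1_{\rm ex}\,\varepsilon k^{-1}\overline{U^1}\,\nabla\zeta\big\|\le C\lambda\delta .
$$
We have $|\overline{U^1}|\ge C^{-1}\chi e^{-\omega(c_+)kt}$, while $|\overline{M^\xi}|\le C\chi e^{-\beta kt}$ for any profile $M$. Splitting at $kt=y_0$ gives
$$
\big\|\mathbf 1_{\rm ex}\,\varepsilon k^{-1}\overline{M^\xi}\,\nabla\zeta\big\|\le C\lambda\big(\delta e^{\omega(c_+)y_0}+e^{-\beta y_0}\big)\le C\lambda\delta^\alpha, \tag{B.3}
$$
where we chose $y_0=\log(1/\delta)/(\beta+\omega(c_+))$.

**Step 3: the dual defect.** Define trial tangents $\tilde\phi_n=\Phi^\xi[X_n]$ and $\tilde x_n$, where $\tilde x_n$ has density and net flux $\mathcal X^\xi[R_n,M_n]$. Place this flux in the open slot on regular edges and in the $+$ slot on exceptional edges. These fields vanish in terminal cells.

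Their defect in the first equation of (B.1) is $v=\Phi^\xi[Y_n]-SK\tilde x_n$. Since $S=\sigma(KK^\top)^{-1}$,
$$
\|K^\top v\|^2=\big\langle K^\top\Phi^\xi[Y_n]-\sigma\tilde x_n,\ K^\top v\big\rangle .
$$
By (2.1), this pairing depends only on the density and net flux of its first argument. By Lemma 3.2(1), these are
$$
\mathcal X^\xi[-Y_n'-\sigma R_n,\ 2Y_n-\sigma M_n]+O(\lambda\delta).
$$
By (4.1), this pair of profiles satisfies the hypothesis of Lemma 3.2(2), and its density profile vanishes at $y=0$. Using (3.3), we conclude that $\|K^\top v\|\le C\lambda\delta$.

**Step 4: the primal defect.** The trial input $\tilde x_n-\tau K^\top(2\tilde\phi_{n+1}-\tilde\phi_n)$ is $O(\lambda)$. Up to $O(\lambda\delta)$, its density has profile $R_n+\tau(X_n+2Y_n)'$, and its open slots on regular edges have profile $M_n-\tau(X_n+2Y_n)$. The matrix $\Lambda_n$ removes the other slot on those edges.

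By (B.2), (3.6), and the last two lines of (4.1), the trial tangents therefore satisfy the second equation of (B.1) up to $O(\lambda\delta)$ on densities and regular edges. On exceptional edges every term is $O(\lambda\delta^\alpha)$, by (B.2) and (B.3).

Each step thus has total defect at most $C\lambda\delta^\alpha$ in $\|\cdot\|_{\mathcal M}$. The true and trial tangents both start from zero. By nonexpansiveness, they differ by at most $Cr\lambda\delta^\alpha$ after $r$ steps. Taking density components proves the proposition. ∎

## Appendix C. Contraction Toward the Equilibrium

**Lemma C.1.** *Fix the grid, $k$, $\varepsilon$, and $B>0$. There is $q_h<1$ such that*
$$
\|T_c(z)-z_c\|_{\mathcal M}\le q_h\|z-z_c\|_{\mathcal M}
$$
*whenever $c\in\mathcal L$ and $\|z-z_c\|_{\mathcal M}\le B$.*

*Proof.* Let $z^+=T_c(z)$, $e=\|z^+-z_c\|_{\mathcal M}$, and $\Delta=\|z-z^+\|_{\mathcal M}$. By (P2), the output is continuous in $(c,z)$ and has positive density. All the points $x^+$ and $x_c$ in question therefore lie in one compact convex set on which (P3) applies.

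Subtract the KKT inclusion at $z_c$ from the inclusion in (P1), and pair with $z^+-z_c$. Strong convexity gives
$$
\|x^+-x_c\|^2\le C_h\,\Delta\,e .
$$
The density rows contain no normal-cone term, so they give
$$
\|\partial_t(\phi^+-\phi_c)\|\le C_h\big(\Delta+\|x^+-x_c\|\big).
$$
The operator $\partial_t$ in (2.1) is invertible. Hence $e\le C_h(\Delta+\sqrt{\Delta e})$, and so $e\le C_h'\Delta$.

Firm nonexpansiveness gives $e^2+\Delta^2\le\|z-z_c\|_{\mathcal M}^2$. The claim follows with $q_h=(1+(C_h')^{-2})^{-1/2}$. ∎

## Appendix D. Proof of Proposition 5.4

Here $k$ and the grid are fixed and $\varepsilon\to0$. Error constants may depend on $k$ and the grid, but they are uniform in $c$.

**Step 1: the equilibrium.** For constant $c$, the remainder $N_c$ is of second order, and $\|Gu_c\|_2=O(\varepsilon)$. Hence
$$
u_c^j=\varepsilon U^j\zeta+O(\varepsilon^2),\qquad \rho_c^j=1+\varepsilon A_c^j\zeta+O(\varepsilon^2),
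$$
where the scalars $A_c^j$ and $U^j$ solve the linearized system
$$
A_c^{j+1}-A_c^j=h_tck_h^2U^j,\qquad U^{j+1}-U^j=h_t\gamma_jA_c^{j+1},\qquad A_c^0=1,\quad U^{N_t}=0 .
$$
Its solution is
$$
A_c^{j+1}=\frac{A_c^j}{1+h_tk_h^2y_j},\qquad cU^j=-y_jA_c^{j+1},\qquad
y_j=h_t\gamma_jc+\frac{y_{j+1}}{1+h_tk_h^2y_{j+1}},\qquad y_{N_t}=0 .
$$
For $j<N_t$, backward induction shows that $y_j$ is positive and strictly increasing in $c$. Thus $U^j<0$, and $A_c^{j+1}$ is strictly decreasing in $c$.

**Step 2: the one-step derivative.** The input of the first tracked proximal step does not depend on $c$. At equilibrium, (3.1) gives $|\tilde m|^2=2(c\rho+\tau)^2H(\nabla u_c)$. Differentiating (2.3) yields
$$
(J_11)^{j+1}=\varepsilon^2\,\frac{\tau-c}{\tau+c}\,\frac{(U^j)^2H(-\nabla\zeta)}{\gamma_j+\tau^{-1}}+O(\varepsilon^3).
$$
Therefore
$$
d_1(c)[1]=\varepsilon^3\,\frac{\tau-c}{\tau+c}\,\big(H(-\nabla\zeta),\zeta\big)\sum_jh_t\frac{(U^j)^2\,(A_c^{j+1}-A_{c^\star}^{j+1})}{\gamma_j+\tau^{-1}}+O(\varepsilon^4).
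$$

**Step 3: the sign.** In $H(-\nabla\zeta)$, each edge is charged to the endpoint where $\zeta$ is larger. The value of $\zeta$ there is $\bar\zeta+\frac{h_x}2|\nabla\zeta|$, so
$$
\big(H(-\nabla\zeta),\zeta\big)=\tfrac12\big(|\nabla\zeta|^2,\bar\zeta\big)+\tfrac{h_x}4\big(|\nabla\zeta|^3,1\big).
$$
The first term equals $\frac14(\nabla\zeta,\nabla\zeta^2)=\frac14k_h^2(\zeta,\zeta^2)$. It vanishes because $\zeta^3$ is a combination of nonconstant cosine modes resolved by the grid. The second term is positive.

For $c\le c_0<\min\{\tau,c^\star\}$, every factor in the coefficient of $\varepsilon^3$ is thus positive. This coefficient is continuous on $[c_-,c_0]$, so it dominates the remainder for small $\varepsilon$. ∎
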